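# Reducing Combinations of Qualitative Winning in Stochastic Parity Games to Non-Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite turn-based stochastic games with several parity conditions, each of which has to be won surely, almost-surely, or limit-surely. For one sure and one almost-sure condition, Chatterjee and Piterman proved coNP-completeness and reduced winning *with finite memory* to a non-stochastic game. Winning may require infinite memory, and for that case Doyen and Guha recently gave a recursive algorithm that takes exponential time.

We prove the following.

(a) For any number of conditions and any assignment of the three criteria, winning with unrestricted strategies reduces in polynomial time to one non-stochastic game with a conjunction of parity conditions *of the same indices*.

(b) Winning with finite memory has such a reduction too, with one extra condition of index 2.

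(c) Hence, for every fixed $\varepsilon>0$, games with two conditions of index at most $d$ are solved in time $(2+\varepsilon)^d$ times a polynomial. They are solved in quasi-polynomial time if one index is polylogarithmic, and are polynomial-time equivalent to parity games if one index is fixed.

(d) Under the Strong Exponential Time Hypothesis, the base 2 cannot be lowered.

## 1 Introduction

**Stochastic games and winning criteria.** A turn-based stochastic game models a controller (Player 0) that interacts with an adversary (Player 1) and with chance. Parity conditions serve as specifications because they capture all ω-regular properties. The controller may be asked to satisfy a condition on every play (*surely*), with probability 1 (*almost-surely*), or with probability as close to 1 as desired (*limit-surely*).

**Combining the criteria.** The requirements on a system are rarely equally critical. Some admit no violation, while for others a probabilistic guarantee is enough. This is the setting of beyond worst-case synthesis [4]. Its basic qualitative instance is the *sure-almost-sure* (SAS) game, where a single strategy has to win one parity condition surely and another almost-surely.

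**Previous results and open questions.** Berthon, Randour, and Raskin [3] placed the SAS problem for Markov decision processes (MDPs) in NP ∩ coNP and showed that it may require infinite memory. Chatterjee and Piterman [11] proved that SAS games and sure-limit-sure games are coNP-complete. They also reduced SAS winning with *finite memory* to a non-stochastic game with two parity conditions of the same indices [11, Theorem 4.4], which gives a fixed-parameter algorithm. For general strategies their procedure enumerates the memoryless strategies of Player 1, whatever the indices are [11, Remark 4.10].

Doyen and Guha [14] replaced this enumeration by a recursive algorithm, which is exponential in the worst case. They showed that the SAS problem is in NP ∩ coNP if one index is fixed, and in P if both are fixed.

This leaves the question whether the reduction of [11] has a counterpart for general strategies. The generic reduction provided by coNP-completeness does not help, since it gives no control over the indices. There is also an apparent obstacle: finite memory suffices in the non-stochastic games, but not in SAS games.

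**Our results.** We answer the question positively, for any number of conditions and for all three criteria together.

1. Winning with general strategies reduces to a non-stochastic game with the same number of parity conditions and the same indices. The game graph grows by a factor linear in the total number of priorities (Theorem 3.1). A winning strategy in that game, together with some counters, gives pure winning strategies in the stochastic game.
2. A variant with one extra condition of index 2 captures winning with finite memory (Theorem 4.1).
3. Suppose that the $r$ conditions have $k_1,\dots,k_r$ odd priorities. Both problems are solved in polynomial space and in time $\binom{k_1+\dots+k_r}{k_1,\dots,k_r}$ times a quasi-polynomial (Theorem 5.1). For every fixed $r\ge2$, the exponent 1 of the multinomial coefficient is optimal under the Strong Exponential Time Hypothesis, SETH (Theorem 5.4).

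The new idea is to allow Player 1 to *override* random moves, at a price that depends on the criterion. One override releases Player 0 from the limit-sure conditions. Infinitely many overrides release her from the almost-sure conditions. Nothing releases her from the sure conditions. In the real game there are no overrides, but Player 0 treats a very long run of bad luck as if it were one. Infinite memory is needed only to decide what counts as very long.

| Indices | Previously | This paper |
|---|---|---|
| arbitrary | coNP-complete [11] | index-preserving reduction to non-stochastic games |
| both at most $d$ | in P for each fixed $d$ [14] | time $(2+\varepsilon)^d\cdot\mathrm{poly}$; under SETH, not $(2-\varepsilon)^d\cdot\mathrm{poly}$ |
| one polylogarithmic | exponential time [14] | quasi-polynomial time |
| one fixed | NP ∩ coNP [14] | equivalent to parity games |

*Table 1. SAS games with general strategies. The time bounds and the equivalence in the last column hold for every pair of criteria, and also for finite-memory strategies.*

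**Related work.** Our proofs use several known ideas. The gadget that removes chance adapts those of Chatterjee, Jurdziński, and Henzinger [10] and of Chatterjee, de Alfaro, and Henzinger [8]. Waiting longer and longer before reacting to bad luck is the principle behind the strategies in [3, 14]. Giving up after a bounded number of attempts is used in [11] and by Yamauchi and Tei [20], who study probability thresholds for pure finite-memory strategies. Boolean combinations of criteria in MDPs are treated in [2].

The algorithm that we apply to the non-stochastic game is not new. It is an instance of the universal-tree method [17, 12], developed for Rabin games by Majumdar, Sağlam, and Thejaswini [19] and for Emerson–Lei games by Hausmann, Jurdziński, and Piterman [16]. Lower bounds for conjunctions of parity conditions under the Exponential Time Hypothesis (ETH) appear in [5, 7]. They leave a constant factor in the exponent undetermined.

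## 2 Background

**Games.** A *game* is $G=(V,(V_0,V_1,V_p),E,\kappa)$. The finite set $V$ of configurations is partitioned among Player 0, Player 1, and chance. Every configuration has a successor. For $v\in V_p$, the support of the distribution $\kappa(v)$ is the set of successors of $v$. We put $n=|V|$ and $m=|E|$.

A strategy maps each history that ends in a configuration of its player to a distribution over the successors. It is *pure* if it does not randomize. It has *finite memory* if its move depends only on the current configuration and on the state of a deterministic finite automaton reading the history. It is *memoryless* if its move depends only on the current configuration. A play is *consistent* with a strategy if the strategy gives positive probability to every move that its player makes in the play.

**Winning conditions.** A parity condition of *index* $d$ is a function $\alpha:V\to[0..d]$. A play satisfies it if the least priority seen infinitely often is even. A *mixed game* is a game with parity conditions $\alpha_1,\dots,\alpha_r$ of indices $d_1,\dots,d_r$, and a partition of $[1..r]$ into possibly empty sets $S$, $A$, and $L$. A strategy $\sigma$ of Player 0 is *$\varepsilon$-winning* from $v$ if:

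- for $t\in S$, every play from $v$ consistent with $\sigma$ satisfies $\alpha_t$;
- for $t\in A$, the condition $\alpha_t$ holds with probability 1 against every strategy of Player 1;
- for $t\in L$, the condition $\alpha_t$ holds with probability at least $1-\varepsilon$ against every strategy of Player 1.

Player 0 *wins* from $v$ if she has an $\varepsilon$-winning strategy for every $\varepsilon>0$. She *wins with finite memory* if each of these strategies can be chosen to have finite memory. SAS games are the case $S=\{1\}$, $A=\{2\}$, and sure-limit-sure games are the case $S=\{1\}$, $L=\{2\}$.

We use the parameters
$$D=\sum_t(d_t+1),\qquad k_t=\lceil d_t/2\rceil,\qquad h=\sum_t k_t,\qquad \Lambda(k)=\frac{h!}{k_1!\cdots k_r!},$$
and call $N=m+rn+D$ the *size* of the game. The values of the transition probabilities will play no role in the algorithms. Vectors are compared componentwise, and $u_t$ is the $t$-th unit vector.

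A *generalized parity game* has $V_p=\emptyset$, and Player 0 wins a play if it satisfies all the conditions.

Fixing a pure memoryless strategy of Player 1 in a game gives an MDP. An *end component* of the MDP is a nonempty set $C$ with two properties: it contains all successors of its configurations outside $V_0$, and any two of its configurations, possibly equal, are joined by a nonempty path inside $C$. It is *good* if the least priority in $C$ is even for every condition.

**Theorem 2.1.** The following facts are known.

1. [9] From each configuration of a generalized parity game, either Player 0 has a pure finite-memory winning strategy, or Player 1 has a pure memoryless winning strategy.
2. [1, Chapter 10] In a finite MDP, the maximal probability of reaching a set is attained by a pure memoryless strategy. The supremum of the probability of satisfying all the conditions equals the maximal probability of reaching a good end component.

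We say that Player 0 *beats* a strategy $\pi$ from $y$ if some play from $y$ consistent with $\pi$ satisfies all the conditions. By item 1, she wins a generalized parity game from $y$ if she beats every pure memoryless $\pi$ from $y$.

Item 1 also shows that a mixed game with $V_p=\emptyset$ has the same winner as the generalized parity game, with or without the restriction to finite memory. Indeed, against a winning strategy of Player 1, some condition fails with probability at least $1/r$.

## 3 Winning with General Strategies

**Theorem 3.1.** Given a mixed game $G$ with indices $d_1,\dots,d_r$, one can construct in polynomial time a generalized parity game $H$ with $O(nD)$ configurations, $O(mD)$ edges, and indices $d_1,\dots,d_r$, such that Player 0 wins $G$ from $v$ iff she wins $H$ from a designated configuration $(v,0)$.

### 3.1 The Reduction

We first add overrides and then remove chance. In both new games the priority functions are called $\beta_1,\dots,\beta_r$.

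**Adding overrides.** The stochastic game $K$ has *main* configurations $(v,f)$ for $v\in V$ and $f\in\{0,1\}$. The *layer* $f$ records whether an override has occurred. Below, $w$ ranges over the successors of $v$ in $G$.

- For $v\in V_0\cup V_1$, the configuration $(v,f)$ has the same owner as $v$ and has the successors $(w,f)$.
- For $v\in V_p$, the configuration $(v,f)$ belongs to Player 1 and has two successors, $(v,f,\mathsf c)$ and $(v,\mathsf o)$.
- The configuration $(v,f,\mathsf c)$ is stochastic and moves to $(w,f)$ with probability $\kappa(v)(w)$.
- The configuration $(v,\mathsf o)$ belongs to Player 1 and has the successors $(w,1)$. A visit to it is an *override*.

Every configuration built from $v$ inherits the priorities of $v$, with two exceptions:
$$\beta_t(v,\mathsf o)=0\ \text{ for } t\in A,\qquad \beta_t(v,1)=\beta_t(v,1,\mathsf c)=0\ \text{ for } t\in L.$$

**Removing chance.** The game $H$ is obtained from $K$ by replacing each stochastic configuration $x$ with a gadget.

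- The configuration $x$ now belongs to Player 0. She makes a *claim* $(t,e)$, where $t\in[1..r]$ and $e\in[0..d_t]$ is even, by moving to $(x,t,e)$.
- From $(x,t,e)$, Player 1 moves to $(x,t,e,0)$ or to $(x,t,e,1)$.
- The configuration $(x,t,e,i)$ belongs to Player $i$ and has the successors that $x$ has in $K$.

The new configurations inherit the priorities of $x$, except that
$$\beta_t(x,t,e,1)=\min(\beta_t(x),e),\qquad \beta_t(x,t,e,0)=\min(\beta_t(x),e+1).$$
Thus Player 1 either selects the outcome and concedes the even priority $e$, or leaves the selection to Player 0 and charges her the odd priority $e+1$. The size and the indices of $H$ are as stated in the theorem.

As an illustration, take the MDP from [3, 11] that requires infinite memory. Player 0 must surely visit a target infinitely often. She can toss a coin that may lead to the target. She can also take a shortcut to it, but almost-surely only finitely often. In $H$ she wins with finite memory: she tosses the coin, claims priority 0 for the sure condition, and takes the shortcut once after each override.

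### 3.2 From $G$ to $H$

**Lemma 3.2.** If Player 0 has an $\varepsilon$-winning strategy from $v$ in $G$, then she has a strategy from $(v,0)$ in $K$ that satisfies all the conditions with probability at least $1-r\varepsilon$ against every strategy of Player 1.

*Proof.* The *projection* of a history or play of $K$ is the sequence of first components of its main configurations. Let $\sigma$ be $\varepsilon$-winning. In $K$, Player 0 applies $\sigma$ to the projection of the history. The projection of every resulting play is consistent with $\sigma$, so the conditions in $S$ hold on all these plays.

Fix a strategy $\pi$ of Player 1 in $K$. Let $z$ be a history of positive probability that ends in a main configuration, and let $\bar z$ be its projection. Let $\pi_z$ be a strategy in $G$ that follows $\bar z$ and then acts as $\pi$ does on the override-free continuations of $z$. The history $\bar z$ has positive probability under $\sigma$ and $\pi_z$.

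Consider a finite override-free continuation of $z$ that ends in a main configuration. Its conditional probability is that of its projection under $\sigma$ and $\pi_z$, multiplied by the probabilities with which $\pi$ declines to override. Hence
$$\Pr\nolimits_K(\text{no override after } z,\text{ projection in } B\mid z)\ \le\ \Pr\nolimits_G^{\sigma,\pi_z}(B\mid\bar z)\tag{1}$$
for every cylinder $B$. Open sets are countable disjoint unions of cylinders, so by outer regularity (1) holds for every Borel set $B$.

Let $B$ be the set of plays that violate $\alpha_t$. If $t\in A$, a play of $K$ that violates $\beta_t$ has finitely many overrides and has its projection in $B$. The right side of (1) is 0 for each of the countably many $z$, so $\beta_t$ holds almost-surely.

If $t\in L$, a play that violates $\beta_t$ has no override and has its projection in $B$. By (1) with $z=(v,0)$, this has probability at most $\varepsilon$. A union bound completes the proof. ∎

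**Lemma 3.3.** Suppose that, against every pure memoryless strategy of Player 1 in $K$, Player 0 can satisfy all the conditions from $y$ with probability arbitrarily close to 1. Then she wins $H$ from $y$.

*Proof.* Fix a pure memoryless strategy $\pi$ of Player 1 in $H$. Its choices at the configurations of $K$ define an MDP $K_\pi$. We show that Player 0 beats $\pi$ from $y$.

She uses the following way of playing, which we call *steering* with a nonempty set $\mathcal C$ of claims. Call a stochastic configuration $x$ *held* if $\pi$ moves from $(x,t,e)$ to $(x,t,e,1)$ for every $(t,e)\in\mathcal C$. If $x$ is not held, some claim in $\mathcal C$ lets Player 0 select the successor. She can therefore follow any path of $K_\pi$ until it ends or meets a held configuration. At a held configuration she makes the next claim of $\mathcal C$, in one fixed cyclic order shared by all held configurations. She then accepts the successor selected by $\pi$ and starts a new path.

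Let $Y$ be a set of configurations of $K$ that is closed under the moves of chance and of $\pi$. Let $\mu$ be a vector of even numbers with $\mu\le\beta(x)$ for all $x\in Y$. Suppose that Player 0 steers along paths in $Y$ with the claims $(t,\mu_t)$ for $t\in[1..r]$. The play then stays in $Y$ and its gadgets, and sees no priority below $\mu_t$ in coordinate $t$. At a held configuration, the claim $(t,\mu_t)$ produces the priority $\mu_t$. Therefore:

$(*)$ If held configurations are met infinitely often, the play satisfies all the conditions.

First let $Y$ be a good end component of $K_\pi$, and let $\mu$ be its vector of least priorities. Player 0 repeatedly steers along nonempty paths that visit all of $Y$. Either $(*)$ applies, or from some point on every path is completed. In both cases the least priorities seen infinitely often are given by $\mu$. So she beats $\pi$ from every configuration of a good end component.

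Now let $Y$ be the set of configurations from which the supremum probability of satisfying all the conditions in $K_\pi$ is 1, and let $\mu=0$. This set contains $y$ and is closed under the moves of chance and of $\pi$. By Theorem 2.1(2), each of its configurations has a path inside $Y$ to a good end component. Player 0 steers along such paths. Either $(*)$ applies, or she reaches a good end component and continues as above. ∎

### 3.3 From $H$ to $G$

Let $\tau$ be a pure finite-memory strategy that wins $H$ from $(v_0,0)$. For each integer $b\ge0$ we define a pure strategy $\sigma_b$ in $G$.

A *step* of a play of $H$ runs from a main configuration up to, but not including, the next one. Its *$t$-priority* is the least value of $\beta_t$ on it. A *state* is a pair of a main configuration and a memory value of $\tau$ that occurs in some play from $(v_0,0)$ consistent with $\tau$.

Consider a state with configuration $(v,f)$, where $v\in V_p$, and let $x=(v,f,\mathsf c)$. The *claim of the state* is the claim $(t,e)$ that $\tau$ makes if Player 1 moves to $x$. Its *favorite* is the successor of $v$ that $\tau$ selects if Player 1 then moves to $(x,t,e,0)$.

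**The shadow play.** The strategy $\sigma_b$ maintains a *shadow* play of $H$ that is consistent with $\tau$ and projects to the actual play. At $V_0$ it copies the move of $\tau$. At $V_1$ it copies the move of Player 1 into the shadow. When chance moves from $v$ to $w$, and the current state has claim $(t,e)$, the shadow is extended to a main configuration over $w$ by one of three kinds of step:

- a *lucky step* through $(x,t,e,0)$, used exactly when $w$ is the favorite;
- an *unlucky step* through $(x,t,e,1)$;
- an *override step* through $(v,\mathsf o)$.

To choose between the last two, we define the following notions for every claim $(t,e)$.

- A step, of any of the three kinds, is a *$(t,e)$-trial* if it starts in a state with claim $(t,e)$ whose configuration satisfies $\beta_t(v,f)>e$.
- A step is a *$(t,e)$-break* if it is not a $(t,e)$-trial and its $t$-priority is at most $e$.
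- The $(t,e)$-breaks cut the remaining steps into consecutive *$(t,e)$-epochs*, numbered $1,2,\dots$ An epoch may be empty. If there are finitely many breaks, the last epoch is infinite.

By the trials of a $(t,e)$-epoch we mean its $(t,e)$-trials.

**The rule.** Suppose that $w$ is not the favorite, that the claim is $(t,e)$, and that the current $(t,e)$-epoch has number $i$. The strategy uses an override step if $t\in S$, the step is a $(t,e)$-trial, and the epoch already contains at least $b+i$ trials. Otherwise it uses an unlucky step.

Let $R$ be the number of states plus one. Let $p$ be the least positive transition probability, with $p=1$ if $V_p=\emptyset$. Put $\gamma=1-p^R<1$.

**Lemma 3.4.** Fix a strategy of Player 1 in $G$, a claim $(t,e)$, and integers $i\ge1$ and $j\ge0$. The probability that the $i$-th $(t,e)$-epoch exists and contains at least $jR$ trials is at most $\gamma^j$. In particular, almost-surely every epoch contains finitely many trials.

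*Proof.* We first show that $R$ consecutive trials of one epoch cannot all be lucky. Otherwise two of them start in the same state. The steps from the first of these up to the second form a cycle that Player 1 can repeat forever against $\tau$. The $(t,e)$-trials on the cycle are lucky, so their $t$-priority is $e+1$. The other steps on it are not breaks, so their $t$-priority exceeds $e$. The least $t$-priority on the cycle is therefore the odd number $e+1$. This contradicts the fact that $\tau$ is winning.

Whether a step is a trial of the $i$-th epoch is determined by the history before the step. Given that history, a trial is lucky with probability at least $p$.

Divide the trials of the epoch into consecutive groups of $R$, where the last group may be incomplete. Say that a group *fails* if one of its trials is not lucky. Given any history at which a group begins, the group fails with probability at most $1-p^R$. If the epoch has at least $jR$ trials, its first $j$ groups are complete, and by the first paragraph they all fail. This has probability at most $\gamma^j$.

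The last assertion follows because there are countably many triples $(t,e,i)$. ∎

**Lemma 3.5.** Let $\rho$ be a play from $v_0$ that is consistent with $\sigma_b$ and violates $\alpha_t$. Assume one of the following:

- $t\in S$;
- $t\in A$, and the shadow has finitely many overrides;
- $t\in L$, and the shadow has no override.

Then, for some $e$, some $(t,e)$-epoch contains infinitely many trials that are unlucky steps.

*Proof.* The shadow is consistent with $\tau$, so the least $t$-priority $e$ that it sees infinitely often is even. In all three cases, every main configuration $(v,f)$ of the shadow has $\beta_t(v,f)=\alpha_t(v)$. Hence the least value of $\alpha_t$ seen infinitely often in $\rho$ is at least $e$. It is odd, so it exceeds $e$.

From some point on, therefore, every step has $t$-priority at least $e$, starts in a configuration with $\beta_t>e$, and is not an override step unless $t\in S$. Consider such a step whose $t$-priority is exactly $e$. Overrides do not change the priorities of conditions in $S$, and a lucky step can lower a priority only to an odd number. So the step is an unlucky step with claim $(t,e)$, and it is a $(t,e)$-trial.

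It follows that there are finitely many $(t,e)$-breaks and infinitely many unlucky $(t,e)$-trials. ∎

We can now prove the theorem.

*Proof of Theorem 3.1.* If Player 0 wins $G$ from $v_0$, then she wins $H$ from $(v_0,0)$ by Lemmas 3.2 and 3.3. Conversely, suppose that she wins $H$ from $(v_0,0)$, and consider $\sigma_b$.

Let $t\in S$. By the rule, the $i$-th $(t,e)$-epoch has at most $b+i$ unlucky trials. By Lemma 3.5, every play consistent with $\sigma_b$ satisfies $\alpha_t$.

Now fix a strategy of Player 1. Call the $i$-th $(t,e)$-epoch *long* if it has more than $b+i$ trials. Every override step is a trial of a long epoch. There are at most $D$ claims, so by Lemma 3.4 the expected number of long epochs is at most
$$\eta(b)=D\sum_{i\ge1}\gamma^{\lfloor (b+i)/R\rfloor}.$$
This bound is finite, does not depend on the strategy of Player 1, and tends to 0 as $b\to\infty$.

Almost-surely, then, there are finitely many long epochs, and each has finitely many trials. So almost-surely there are finitely many overrides. By Lemmas 3.4 and 3.5, every condition in $A$ holds with probability 1.

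Finally, the probability that there is any override is at most $\eta(b)$. By the same two lemmas, every condition in $L$ holds with probability at least $1-\eta(b)$. Thus $\sigma_b$ is $\varepsilon$-winning as soon as $\eta(b)\le\varepsilon$. ∎

**Corollary 3.6.** If Player 0 wins a mixed game, then for every $\varepsilon>0$ she has a pure $\varepsilon$-winning strategy that consists of a finite-memory strategy for $H$ and two counters for each even priority of each sure condition. Only the threshold $b$ depends on $\varepsilon$ and on the transition probabilities. If $L=\emptyset$, one can take $b=0$.

*Proof.* For each claim $(t,e)$ with $t\in S$, the rule needs only the number of the current epoch and the number of trials in it. ∎

## 4 Winning with Finite Memory

A finite-memory strategy cannot keep raising its thresholds. It can still tolerate a fixed number of unlucky outcomes and then give up the limit-sure conditions. We modify $H$ accordingly.

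**Theorem 4.1.** Given a mixed game $G$ with indices $d_1,\dots,d_r$, one can construct in polynomial time a generalized parity game $H'$ with $O(nD)$ configurations, $O(mD)$ edges, and indices $2,d_1,\dots,d_r$, such that Player 0 wins $G$ from $v$ with finite memory iff she wins $H'$ from $(v,0)$.

Add to $L$ a new condition, numbered 0, with $\alpha_0(v)=2$ for all $v$. Every play satisfies it. Construct $H$ for the extended game, and obtain $H'$ by three changes:

1. Delete all claims $(t,e)$ with $t\in S$.
2. Delete the edges from $(v,1)$ to $(v,\mathsf o)$, so that a play has at most one override.
3. For $x=(v,0,\mathsf c)$, give $(x,0,0,1)$ priority 0 in *every* coordinate.

The next two lemmas prove the two directions of the theorem.

**Lemma 4.2.** If Player 0 wins $H'$ from $(v_0,0)$, then she wins $G$ from $v_0$ with finite memory.

*Proof.* We use the shadow play of Section 3.3 with a different rule. When the outcome is not the favorite, use an override step if the step is a $(0,0)$-trial and at least $b$ such trials have already occurred. Otherwise use an unlucky step.

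Since $\beta_0=0$ in layer 1, all $(0,0)$-trials start in layer 0, where an override is available. The strategy stores only the state and a counter bounded by $b$, so it has finite memory.

The proof of Lemma 3.4 does not depend on the rule and applies unchanged. Every shadow has at most one override and at most $b$ visits to the configurations in change 3. The proof of Lemma 3.5 concerns only a suffix of the shadow, so it applies as well.

For $t\in S$ there are no $(t,e)$-trials, so $\alpha_t$ holds surely. For $t\in A$, the condition $\alpha_t$ holds almost-surely. For $t\in L$, the probability of violating $\alpha_t$ is at most the probability of an override.

No $(0,0)$-break occurs before the override. An override therefore requires $b+1$ trials in the first $(0,0)$-epoch. This has probability at most $\gamma^{\lfloor(b+1)/R\rfloor}$, which tends to 0. ∎

**Lemma 4.3.** If Player 0 wins $G$ from $v_0$ with finite memory, then she wins $H'$ from $(v_0,0)$.

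*Proof.* Call a finite-memory strategy *safe* from $v$ if it meets the requirements for $S$ and $A$. Let $Z$ be the set of configurations from which a safe strategy exists.

A safe strategy remains safe after every history consistent with it. This is because parity conditions ignore prefixes, and Player 1 can give the history positive probability. Hence safe strategies stay in $Z$, and $Z$ is closed under the moves of Player 1 and of chance.

Fix a pure memoryless strategy $\pi$ of Player 1 in $H'$. Let $\pi_f$ be the strategy in $G$ given by its moves at $V_1\times\{f\}$. A safe strategy and $\pi_f$ induce a finite Markov chain on the reachable pairs of a configuration and a memory value. We call it an *$f$-chain*. All its infinite paths satisfy the conditions in $S$. In each of its bottom strongly connected components (BSCCs), the least priority of every condition in $A$ is even.

As long as no override occurs, Player 0 can steer in layer $f$ along the paths of an $f$-chain, as in Lemma 3.3. At a held configuration, the successor selected by $\pi$ is also a transition of the chain. So the play always follows a path of the chain.

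*Step 1: she beats $\pi$ from $(v,1)$ for every $v\in Z$.* Take a 1-chain that starts at $v$. She steers towards a BSCC with the claims $(t,0)$ for $t\notin S$. If she reaches one, she steers along paths that cover it, with the claims $(t,\mu_t)$ for $t\notin S$. Here $\mu_t$ is the least value of $\beta_t$ over the BSCC in layer 1. It is even for $t\in A$ and is 0 for $t\in L$.

As in Lemma 3.3, the play satisfies every condition outside $S$. It follows a path of the chain, and the gadgets of layer 1 do not change the priorities of conditions in $S$. So it satisfies those conditions too.

Consequently, Player 0 beats $\pi$ whenever $\pi$ overrides at a configuration $(v,0)$ with $v\in Z$.

*Step 2: good components in layer 0.* Let $T\subseteq Z$ consist of the configurations that occur in some BSCC of some 0-chain whose least priorities $\mu_t$ are all even. From $(v,0)$ with $v\in T$, she steers along paths that cover such a BSCC, with the claims $(t,\mu_t)$ for $t\notin S$.

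Since $\mu_0=2$, the configurations in change 3 are not visited. If an override occurs, she continues as in Step 1. Otherwise the play satisfies all the conditions by the argument of Step 1. So she beats $\pi$ from $(v,0)$.

*Step 3: reaching $T$.* Consider the MDP obtained by restricting $G$ to $Z$ and fixing $\pi_0$. An $\varepsilon$-winning finite-memory strategy from $v_0$ is safe. With probability at least $1-r\varepsilon$, its 0-chain ends in a BSCC whose least priorities are all even. So the maximal probability of reaching $T$ from $v_0$ is 1.

Let $Y$ be the set of configurations of the MDP with this property. Moves of chance and of $\pi_0$ from $Y\setminus T$ stay in $Y$, and every configuration of $Y$ has a path inside $Y$ to $T$. From $(v_0,0)$, Player 0 steers along such paths with the single claim $(0,0)$.

If an override occurs or $T$ is reached, she continues as in Step 1 or Step 2. Otherwise she meets held configurations infinitely often. By change 3, she then sees priority 0 infinitely often in every coordinate. In all cases she beats $\pi$. ∎

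## 5 Complexity

Every statement in this section holds both for general winning and for winning with finite memory.

### 5.1 Upper Bounds

**Theorem 5.1.** The configurations from which Player 0 wins a mixed game can be computed in polynomial space and in time
$$\Lambda(k)\cdot N^{O(\log(h+2))}.$$
For every fixed $\delta>0$, the running time is also at most $\Lambda(k)\,(1+\delta)^h\,N^{O(1)}$, where the exponent of $N$ depends only on $\delta$.

We use the following bound for non-stochastic games. Up to polynomial factors, its running time is an instance of the bound of [16], which builds on [17, 19]. The Appendix gives a direct proof.

**Lemma 5.2.** A generalized parity game of size $N$ with $n$ configurations can be solved in polynomial space and in time $\Lambda(k)\binom{\lambda+h}{h}N^{O(1)}$, where $\lambda=\lceil\log_2(n+1)\rceil$.

*Proof of Theorem 5.1.* Apply Lemma 5.2 to $H$ or $H'$. Both have size $N^{O(1)}$, so $\lambda=O(\log N)$. The extra condition of $H'$ increases $h$ by one and multiplies $\Lambda(k)$ by $h+1$. It remains to use
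$$\binom{\lambda+h}{h}\le(h+1)^\lambda\qquad\text{and}\qquad\binom{\lambda+h}{h}\le(1+\delta)^h(1+1/\delta)^\lambda .$$
The second inequality is $\binom{\lambda+h}{h}x^h(1-x)^\lambda\le1$ for $x=1/(1+\delta)$. ∎

**Corollary 5.3.** Consider mixed games with two conditions, under any two criteria, with indices $d'\le d$.

1. For every fixed $\varepsilon>0$, they are solved in time $(2+\varepsilon)^dN^{O(1)}$. This is polynomial if $d=O(\log N)$.
2. They are solved in time $N^{O(d'+\log N)}$. This is quasi-polynomial if $d'$ is polylogarithmic in $N$.
3. For every fixed $d'$, deciding the winner is equivalent to deciding parity games under polynomial-time many-one reductions.

*Proof.* Item 1 follows from $\Lambda(k)\le2^h$ and $h\le d+1$. Item 2 follows from $\Lambda(k)\le(h+1)^{\lceil d'/2\rceil}$.

For item 3, recall that the Zielonka tree of a Muller condition yields an equivalent deterministic parity automaton with one state per leaf [15, 6]. Take as letters the vectors $c$ with $0\le c\le2k$. For a vector $\ell$ of even numbers, the set $\{c\ge\ell\}$ is accepting. Its maximal rejecting subsets are the sets $\{c\ge\ell+u_t\}$ with $\ell_t<2k_t$. Each of these has the unique maximal accepting subset $\{c\ge\ell+2u_t\}$.

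The leaves thus correspond to the monotone lattice paths from $0$ to $k$, and there are $\Lambda(k)$ of them. For fixed $d'$ this number is polynomial, both for $H$ and for $H'$. The product with the automaton is the required parity game. Conversely, a parity game is a mixed game with $V_p=\emptyset$ and one trivial condition. ∎

Recent preprints report polynomial-time algorithms for parity games and for the more general deterministic discounted games [21, 18]. With any such algorithm, item 3 places the problem in P whenever one index is fixed. None of our theorems depends on these preprints.

### 5.2 Lower Bounds

SETH implies that there is no $\delta>0$ for which satisfiability of CNF formulas with $\nu$ variables can be decided in time $2^{(1-\delta)\nu}$ times a polynomial in the length of the formula [13].

**Theorem 5.4.** Fix $r\ge2$ and any assignment of criteria. The following hold already for games with $V_p=\emptyset$.

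1. Let $a$ be a vector of $r$ positive integers, and let $0<\varepsilon<1$. Under SETH, the winner cannot be decided in time $\Lambda(k)^{1-\varepsilon}N^{O(\log N)}$, even if $k$ is restricted to multiples of $a$. In particular, games with two conditions of index at most $d$ cannot be decided in time $(2-\varepsilon)^dN^{O(1)}$.
2. For $r=2$, deciding that Player 0 does not win is W[2]-hard when the parameter is the smaller index.

The proof uses the usual game in which one player picks a clause and the other picks a way of satisfying it, as in [9, 7]. We encode groups of variables by pieces of a lattice path.

For a vector $a$ of positive integers, let $\Sigma_a$ be the set of words over $[1..r]$ with exactly $a_t$ occurrences of each letter $t$. Then $|\Sigma_a|=\Lambda(a)$. Fix $s\ge1$. A *constraint* is a nonempty set of pairs $(j,w)$ with $0\le j<s$ and $w\in\Sigma_a$. A tuple $(w^0,\dots,w^{s-1})$ *meets* the constraint if the constraint contains some pair $(j,w^j)$.

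**Lemma 5.5.** Given a nonempty list of constraints, one can construct in polynomial time a generalized parity game with indices $2sa_1,\dots,2sa_r$ that Player 1 wins iff some tuple meets all the constraints.

*Proof.* From the initial configuration, Player 0 picks a constraint. Player 1 picks a pair $(j,w)$ in it. Player 0 picks a position $i$ of $w$ and moves to a configuration $(j,w,i)$, from which the play returns to the initial configuration. The priority vector of $(j,w,i)$ is
$$2\big(ja+\#(w_1\cdots w_{i-1})\big)+u_{w_i},$$
where $\#$ gives the vector of letter counts. All other configurations have the priority vector $2sa$.

Suppose that a tuple meets all the constraints, and let Player 1 pick only pairs $(j,w^j)$. The vectors of the configurations $(j,w^j,i)$ increase along the word $w^0\cdots w^{s-1}$, so they form a chain. The componentwise minimum of those seen infinitely often is therefore one of them. It has an odd coordinate, and Player 1 wins.

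Conversely, take a pure memoryless winning strategy of Player 1. Suppose that it picks both $(j,w)$ and $(j,w')$ with $w\ne w'$, and let $i$ be the first position at which these words differ. Player 0 can alternate between $(j,w,i)$ and $(j,w',i)$. The componentwise minimum of their vectors is $2(ja+\#(w_1\cdots w_{i-1}))$, which is even in every coordinate. This is a contradiction.

So the strategy picks at most one word for each $j$. Any tuple that extends these choices meets all the constraints. ∎

*Proof of Theorem 5.4.* For item 1, let $\theta=\sum_ta_t\log_2(|a|/a_t)>0$, where $|a|=\sum_t a_t$. The standard estimates for multinomial coefficients give $\Lambda(ca)\le2^{c\theta}$ for all $c$, and $\log_2\Lambda(ca)=c\theta-O(\log c)$. Fix $c$ such that
$$g=\lfloor\log_2\Lambda(ca)\rfloor\ge(1-\varepsilon/2)\,c\theta .$$

By SETH, there is a $q$ such that $q$-CNF satisfiability cannot be decided in time $O(2^{(1-\varepsilon/4)\nu})$. Take a $q$-CNF formula with $\nu$ variables. We may assume that its clauses are nonempty and distinct, so its length is polynomial in $\nu$.

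Split the variables into $s=\lceil\nu/g\rceil$ groups of size at most $g$. For each group, fix a surjection from $\Sigma_{ca}$ onto its truth assignments. Replace each clause by the set of pairs $(j,w)$ such that the assignment of group $j$ encoded by $w$ satisfies the clause.

Lemma 5.5 gives a game of size $\nu^{O(1)}$, with $k=sca$, that Player 1 wins iff the formula is satisfiable. Moreover,
$$\Lambda(k)^{1-\varepsilon}\le2^{(1-\varepsilon)sc\theta}\le2^{(1-\varepsilon/2)sg}\le2^{(1-\varepsilon/2)(\nu+g)},$$
and $N^{O(\log N)}=2^{o(\nu)}$. An algorithm with the stated running time would thus contradict the choice of $q$. For the last sentence of item 1, take $a=(1,1)$ and use $\binom{d}{d/2}\ge2^d/(d+1)$ for even $d$.

For item 2, we reduce from Hitting Set, which is W[2]-hard when the parameter is the size $s$ of the solution [13]. Suppose that the universe has $z+1\ge2$ elements. Take $a=(1,z)$ and identify the universe with $\Sigma_a$. A nonempty set $F$ becomes the constraint $\{(j,w): 0\le j<s,\ w\in F\}$. Player 1 wins the game of Lemma 5.5 iff there is a hitting set of size at most $s$. The smaller index of this game is $2s$. ∎

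**Remark 5.6.** Corollary 4.5 in the arXiv version of [7] states that ETH excludes time $2^{o(d\log d)}n^{O(1)}$ for two parity conditions, and leaves the verification to the reader. Unless ETH fails, that statement is incompatible with Corollary 5.3. The conflict does not depend on our results. The product with the Zielonka tree has $O(2^dn)$ configurations and $O(d)$ priorities, so the algorithm of [5] already solves it in time $2^{O(d)}n^{O(1)}$. The main theorem of [7], on Rabin games, is not affected.

## 6 Conclusions

In finite turn-based stochastic games, every conjunction of sure, almost-sure, and limit-sure parity requirements reduces to a non-stochastic game with the same indices. This holds even though winning may need infinite memory. Algorithms for generalized parity games therefore apply directly to these combinations. For two conditions of index at most $d$, the resulting base 2 of the exponential is optimal under SETH.

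Our proof relies on perfect information and on finite-memory determinacy of the non-stochastic game. We do not know whether overrides give a similar reduction for quantitative objectives such as mean payoff.

## A Appendix

### A.1 Proof of Lemma 5.2

We use the language of universal graphs [12]. The edges of our graphs are labeled by vectors $c$ with $0\le c\le2k$. A graph is *odd* if, on each of its infinite paths, the least value seen infinitely often is odd in some coordinate.

For a vector $\ell\le2k$ of even numbers and an integer $\lambda\ge0$, we define a linearly ordered graph $U(\ell,\lambda)$ whose labels are all at least $\ell$. The graph $U(\ell,0)$ is empty. For $\lambda\ge1$, it consists of the following parts, in increasing order:

- a copy of $U(\ell,\lambda-1)$;
- for each $t$ with $\ell_t<2k_t$, a *middle part* $M_t$, which is $U(\ell+2u_t,\lambda)$ together with all edges, including loops, whose label satisfies $c\ge\ell$ and $c_t=\ell_t+1$;
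- another copy of $U(\ell,\lambda-1)$.

If $\ell=2k$, the only middle part is a single vertex without edges. In addition, every edge with a label $c\ge\ell$ from a later part to an earlier part is present. By induction, all middle parts are nonempty.

We prove four properties by induction on this definition.

**(U1)** *If $x\ge x'$, $x'\xrightarrow{c}y'$, and $y'\ge y$, then $x\xrightarrow{c}y$.*

No edge leads to a later part. So either $x$ lies in a later part than $y$, and the edge exists, or all four vertices lie in one part. In the second case the edge exists by induction, or because it is one of the edges added to $M_t$.

**(U2)** *The graph $U(\ell,\lambda)$ is odd.*

An infinite path eventually stays in one part. Suppose that this part is $M_t$ and that the path uses added edges infinitely often. Then its least recurring value in coordinate $t$ is the odd number $\ell_t+1$. In every other case the induction hypothesis applies.

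**(U3)** *Every odd graph with fewer than $2^\lambda$ vertices and with labels at least $\ell$ has a label-preserving homomorphism into $U(\ell,\lambda)$.*

Assume that the graph is nonempty. Order its strongly connected components so that no edge leads to a later component. Choose a component $C$ with fewer than $2^{\lambda-1}$ vertices before it and fewer than $2^{\lambda-1}$ after it. By induction, these two sets map into the two copies of $U(\ell,\lambda-1)$.

If $C$ has no edge, map its single vertex anywhere in a middle part. Otherwise, some infinite path uses every edge of $C$ infinitely often. So for some $t$, the least $t$-th coordinate of a label in $C$ is odd. Hence $\ell_t<2k_t$, and $c_t\ge\ell_t+1$ throughout $C$. Delete the edges with $c_t=\ell_t+1$, and map what remains into $U(\ell+2u_t,\lambda)$ by induction. This maps $C$ into $M_t$.

The edges between the three sets go from later parts to earlier parts, so they are preserved.

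**(U4)** *If $k'=k-\ell/2$ and $h'=\sum_tk'_t$, then $|U(\ell,\lambda)|\le2^\lambda\Lambda(k')\binom{\lambda+h'}{h'}$.*

For $\lambda=0$ the graph is empty, and for $h'=0$ it has $2^\lambda-1$ vertices. Otherwise we have $\sum_{t:k'_t>0}\Lambda(k'-u_t)=\Lambda(k')$, and the number of vertices is at most
$$2^\lambda\Lambda(k')\left[\binom{\lambda-1+h'}{h'}+\binom{\lambda+h'-1}{h'-1}\right]=2^\lambda\Lambda(k')\binom{\lambda+h'}{h'}.$$

**The algorithm.** Let $U=U(0,\lambda)$ with $\lambda=\lceil\log_2(n+1)\rceil$, and add a greatest element $\top$. Let $\mathrm{next}(c,y)$ be the least $x$ with $x\xrightarrow{c}y$. It is $\top$ if there is no such $x$ or if $y=\top$. By (U1), it is monotone in $y$.

Write $\alpha(v)$ for the priority vector of $v$. Let $F:V\to U\cup\{\top\}$ be the least function such that
$$F(v)\ge\min_{(v,w)\in E}\mathrm{next}(\alpha(v),F(w))\quad\text{for } v\in V_1,$$
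$$F(v)\ge\max_{(v,w)\in E}\mathrm{next}(\alpha(v),F(w))\quad\text{for } v\in V_0.$$
We claim that Player 1 wins from $v$ iff $F(v)\ne\top$.

Suppose that $F(v)\ne\top$, and let Player 1 always pick a minimizing successor. By (U1), $F$ maps every resulting play to a path of $U$ labeled by its priority vectors. By (U2), Player 1 wins the play.

Conversely, let $\pi$ be a pure memoryless strategy of Player 1 that wins from $v$. Take the graph reachable from $v$ under $\pi$, and label each edge by the priority vector of its source. This graph is odd, so it maps into $U$ by (U3). Extended by $\top$, the map satisfies the inequalities. Hence $F(v)\ne\top$.

To compute $F$, start with the least element everywhere. While some inequality is violated, raise its left side to the value of its right side. There are at most $n|U|$ such updates.

An element of $U$ is stored as the sequence of nested parts that contain it, which has length at most $\lambda+h$. The value $\mathrm{next}(c,y)$ is computed recursively along this sequence. It is the least suitable vertex in the part of $y$ if there is one, and otherwise the first vertex of the next nonempty part, if there is such a part. Inside $M_t$, no vertex is suitable if $c_t=\ell_t$, every vertex is suitable if $c_t=\ell_t+1$, and otherwise we recurse.

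Each update therefore takes polynomial time, and only the current function has to be stored. The bound on the running time follows from (U4) and $2^\lambda=O(n)$. ∎
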